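\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbp}{\textsc{lbp}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{Belief Propagation Fixed Points as Exact Mixtures of Other Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model for loopy belief propagation (\lbp) can be fitted so that the marginals of the data form a fixed point, or so that the components of the data do. We ask when both can hold, that is, when a fixed point is an exact mixture of other fixed points of the same finite model. With positive factors, a mixture of two is impossible. For zero-field Ising models on any graph, no mixture exists at or below the Kesten--Stigum threshold. On regular graphs with couplings of equal magnitude this is sharp: above the threshold, a mixture exists on some finite cover. For the uniform $q$-state Potts model we determine the corresponding threshold in the limit of large connectivity. It lies strictly below Kesten--Stigum for $q\ge3$, and strictly below the tree reconstruction threshold for $q=3$. These results make no claim about stability. In a separate construction we give biased binary models on the complete graph in which the mixture and all its components are stable.
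\end{abstract}

\section{Introduction}

A simple way to prepare a model for fast inference is to read its factors directly from the data. Let $\hat p=\{\hat p_i,\hat p_a\}$ be positive, locally consistent marginals on the variables $i$ and factors $a$ of a finite factor graph. The \emph{canonical model} of $\hat p$ is
\begin{equation}\label{canon}
\mathbb{P}(\mathbf x)\propto\prod_i\hat p_i(x_i)\prod_a\frac{\hat p_a(\mathbf x_a)}{\prod_{i\in a}\hat p_i(x_i)}.
\end{equation}
It has $\hat p$ as an \lbp\ fixed point, and any other model with this property has the same fixed points, with the same stability~\cite[Proposition 2.1]{FLA}. For data made of several statistical components, Furtlehner, Lasgouttes and Auger~\cite{FLA} look instead for one fixed point per component. They raise the interaction factors of (\ref{canon}) to a power $\alpha\neq1$, and so give up $\hat p$ as a fixed point. There are thus two things one may want from the model:
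\begin{itemize}
\item \emph{consistency}: the marginals of the whole data set are a fixed point;
\item \emph{resolution}: the marginals of each component are a fixed point.
\end{itemize}
We ask when the two are compatible. Call $\hat p$ \emph{decomposable} if
\begin{equation}\label{mix}
\hat p=\sum_{c=1}^C\lambda_c\,b^c,\qquad \lambda_c>0,\quad\sum_c\lambda_c=1,
\end{equation}
where the $b^c\neq\hat p$ are the beliefs of fixed points of (\ref{canon}), and equality is required on every variable and every factor. Equivalently, $\hat p$ is not an extreme point of the convex hull of the fixed points.

Averages of fixed points have been studied before. Pitkow, Ahmadian and Miller~\cite{PAM} recover target marginals by averaging over different models. Heinemann and Globerson~\cite{HG} express them as averages of Bethe minima of one model, of which the target need not be a fixed point. Coja-Oghlan and Perkins~\cite{CP} decompose Gibbs measures on large random graphs into approximate fixed points. The closest question concerns infinite trees, where $\hat p$ defines a Markov chain that is a nontrivial mixture of Gibbs measures exactly when reconstruction is possible~\cite{MM}. For the zero-field Ising model with connectivity $K$ and edge correlation $t$, this happens when $(K-1)t^2>1$, the Kesten--Stigum condition~\cite{BRZ,Ioffe}. To our knowledge the exact finite problem (\ref{mix}) has not been considered. We find that it has the same threshold as the tree problem for the Ising model, and a different one for the three-state Potts model at large connectivity.

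Section~\ref{sec:mix} rules out two components and gives a method for building mixtures on covering graphs. Section~\ref{sec:ising} proves that the Kesten--Stigum condition is necessary for every zero-field Ising model. It also proves sufficiency, up to a finite cover, for regular graphs with couplings of equal magnitude. Section~\ref{sec:potts} finds the threshold of the uniform Potts model at large connectivity. Section~\ref{sec:stable} constructs biased binary examples in which all the fixed points in (\ref{mix}) are stable. Section~\ref{sec:comp} returns to the comparison with trees and lists what remains open.

\section{Mixtures of LBP fixed points}\label{sec:mix}

\subsection{The fixed point equations}

For the model (\ref{canon}), a fixed point is a family of positive messages with
\begin{equation}\label{bp}
f_{i\to a}\propto\prod_{a'\ni i,\ a'\ne a}m_{a'\to i},\qquad
m_{a\to i}(x_i)\propto\sum_{\mathbf x_{a\setminus i}}\frac{\hat p_a(\mathbf x_a)}{\hat p_i(x_i)}\prod_{j\in a\setminus i}f_{j\to a}(x_j).
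\end{equation}
Its beliefs are $b_a\propto\hat p_a\prod_{i\in a}f_{i\to a}$ and $b_i\propto\hat p_i\,f_{i\to a}\,m_{a\to i}$, for any $a\ni i$. Constant messages give $b=\hat p$. A fixed point is \emph{stable} if the Jacobian of the normalized parallel update has spectral radius less than $1$.

\begin{prop}\label{two}
A decomposition (\ref{mix}) has $C\ge3$. Equivalently, no three distinct fixed points of a model with positive factors have collinear beliefs.
\end{prop}

\begin{proof}
Suppose that $\hat p=\lambda b+(1-\lambda)b'$ with $0<\lambda<1$, and let $m,f$ be the messages of $b$. On a factor $a$, both $F=\lambda b_a/\hat p_a$ and $1-F$ are products of functions of one variable. If two messages $f_{i\to a}$ and $f_{j\to a}$ were nonconstant, fixing the other variables would give a $2\times2$ submatrix $(u_kv_l)$ of $F$ with $u_1\ne u_2$ and $v_1\neq v_2$. The corresponding submatrix of $1-F$ would have determinant $-(u_1-u_2)(v_1-v_2)\ne0$, although it has rank one. So each factor receives at most one nonconstant message.

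Suppose that some $m_{a\to i}$ is nonconstant, and choose one for which the ratio of maximum to minimum is largest. Exactly one $f_{j\to a}$ is nonconstant, with $j\ne i$. Its ratio is strictly larger, because (\ref{bp}) averages it with positive weights. Since $m_{a\to j}$ is constant, $f_{j\to a}\propto b_j/\hat p_j$. Some $m_{a'\to j}$ is nonconstant, so $f_{j\to a'}$ is constant and $m_{a'\to j}\propto b_j/\hat p_j\propto f_{j\to a}$. This contradicts maximality. Hence $b=\hat p$.

For the second formulation, take the middle fixed point as $\hat p$.
\end{proof}

\subsection{Symmetric pairwise models}

From now on the factors are the edges of a graph. Graphs are finite, simple and connected, $\partial i$ is the set of neighbours of $i$, and $\sum_{(i,j)}$ runs over both orientations of each edge. Until Section~\ref{sec:stable} the variables take $q\ge 2$ values and
\begin{equation}\label{potts}
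\hat p_{ij}(x,y)=\frac{1+t_{ij}\,(q\mathbf 1_{x=y}-1)}{q^2},\qquad -\frac1{q-1}<t_{ij}<1,\quad t_{ij}\ne0.
\end{equation}
Write $\av{\cdot}$ for the uniform average over the $q$ values. Write the message from $i$ to the edge $ij$ as $1+u_{ij}$, and put $qb_i=1+\mu_i$, with $\av{u_{ij}}=\av{\mu_i}=0$. On one edge, with $t=t_{ij}$, $u=u_{ij}$, $v=u_{ji}$ and $Z=1+t\av{uv}$,
\begin{equation}\label{edge}
1+\mu_i=\frac{(1+u)(1+tv)}Z,\qquad 1+\mu_j=\frac{(1+v)(1+tu)}Z.
\end{equation}
A positive matrix has a unique diagonal scaling with given positive marginals~\cite{Sink}, and the scaling depends analytically on them. Thus $v=V(\mu_i,\mu_j)$ and $u=V(\mu_j,\mu_i)$ for an analytic function $V$ depending on $t$. As in~\cite{WT}, fixed points can then be described by their single-variable beliefs, subject to
\begin{equation}\label{vertex}
1+\mu_i\propto\prod_{j\in\partial i}\bigl(1+t_{ij}V(\mu_i,\mu_j)\bigr).
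\end{equation}

Define the \emph{excess} of the edge by $\eps_{ij}=\eps(\mu_i,\mu_j)=\av{uv}/Z$. Since $b_{ij}(x,y)=\hat p_{ij}(x,y)(1+u(x))(1+v(y))/Z$, we have
\begin{equation}\label{agree}
b_{ij}(x_i=x_j)-\hat p_{ij}(x_i=x_j)=\frac{(1-t)(1+(q-1)t)}q\,\eps_{ij}.
\end{equation}
In a decomposition, the excess of each edge therefore averages to zero.

\subsection{Building a mixture on a cover}

A \emph{cover} of $G$ is a graph with a homomorphism onto $G$ that is bijective on each neighbourhood. Marginals, fixed points and decompositions all lift to covers.

Let $t_{ij}\equiv t$. A \emph{template} of connectivity $K$ consists of a finite set $\mathcal L$ of labels, a symmetric matrix $A$ of nonnegative integers with row sums $K$, and beliefs $\mu_\ell$ such that
\[
1+\mu_\ell\propto\prod_{\ell'\in\mathcal L}\bigl(1+tV(\mu_\ell,\mu_{\ell'})\bigr)^{A_{\ell\ell'}}\qquad(\ell\in\mathcal L).
\]
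Its excess is $\mathcal E=\sum_{\ell,\ell'}A_{\ell\ell'}\,\eps(\mu_\ell,\mu_{\ell'})$. Identities obtained by summing (\ref{edge}) and (\ref{vertex}) with uniform weights also hold for templates, each pair being counted $A_{\ell\ell'}$ times.

\begin{lem}\label{lift}
If two templates of connectivity $K$ have excesses of strictly opposite signs, then every $K$-regular graph has a cover on which $\hat p$ is decomposable.
\end{lem}

\begin{proof}
Let $(\mathcal L,A,\mu)$ be the disjoint union of the templates. Choose a positive probability $\pi$ on $\mathcal L$, constant on each of the two parts, such that
\begin{equation}\label{balance}
\sum_{\ell,\ell'}\pi_\ell A_{\ell\ell'}\,\eps(\mu_\ell,\mu_{\ell'})=0.
\end{equation}
By K\H onig's theorem, $A$ is the sum of the matrices of $K$ permutations $\sigma_k$, $k\in\Z_K$. They preserve $\pi$. On $Y=\mathcal L\times\Z_K$ put $g_k(\ell,h)=(\sigma_{k+h}\ell,h)$. Let $\Gamma$ be the subgroup of $\mathrm{Sym}(Y)\times\Z_K$ generated by the $K$ distinct elements $\gamma_k=(g_k,k)$. It acts on $Y$ through its first coordinate, and preserves the product $\nu$ of $\pi$ and the uniform law.

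Join $(\gamma,0)$ to $(\gamma_k\gamma,1)$ for all $\gamma\in\Gamma$ and $k\in\Z_K$, and let $H$ be a connected component of this simple $K$-regular graph. Given $z\in Y$, label $(\gamma,0)$ and $(\gamma,1)$ by the first coordinate of $\gamma z$. Since $A$ is symmetric, every vertex labelled $\ell$ has $A_{\ell\ell'}$ neighbours labelled $\ell'$. Each $z$ thus gives a fixed point on $H$.

Draw $z$ from $\nu$. On every edge the pair of labels has law $\pi_\ell A_{\ell\ell'}/K$, so the mean excess vanishes by (\ref{balance}). Apply in addition a uniform random permutation of the $q$ values. The mean edge belief is then permutation invariant, hence determined by the probability of $x_i=x_j$. By (\ref{agree}) it equals $\hat p_{ij}$. Some of these fixed points differ from $\hat p$, and discarding the others gives (\ref{mix}) on $H$. Finally, any two $K$-regular graphs have a common finite cover~\cite{AG}.
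\end{proof}

\section{The threshold for unbiased binary variables}\label{sec:ising}

Let $q=2$, with spins $s_i=\pm1$. The canonical model is the zero-field Ising model with couplings $J_{ij}=\atanh t_{ij}$. A centred function is a multiple of the spin, and we identify it with its coefficient. The equations become
\begin{equation}\label{isingbp}
\mu_i=\frac{u_{ij}+t_{ij}u_{ji}}{Z_{ij}},\qquad
\atanh u_{jk}=\sum_{i\in\partial j\setminus k}\atanh(t_{ij}u_{ij}),
\end{equation}
and (\ref{agree}) reads $\E_b[s_is_j]-t_{ij}=(1-t_{ij}^2)\eps_{ij}$. Let $B$ be the weighted non-backtracking matrix
\[
(By)_{ij}=\sum_{k\in\partial j\setminus i}t_{jk}^2\,y_{jk}.
\]
Its spectral radius $\rho$ is the Kesten--Stigum parameter. On a $K$-regular graph with $|t_{ij}|\equiv t$, it equals $(K-1)t^2$.

\subsection{Below the threshold}

\begin{theo}\label{below}
For a zero-field Ising model on any graph with $\rho\le1$, there are weights $y_{ij}\ge0$ such that every fixed point $b\ne\hat p$ satisfies
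\[
\sum_{(i,j)}y_{ij}\,t_{ij}\bigl(\E_b[s_is_j]-t_{ij}\bigr)>0.
\]
In particular, $\hat p$ is not decomposable.
\end{theo}

\begin{proof}
For $u,v\in(-1,1)$ and $0<|t|<1$, put
\[
\Delta_t(u,v)=t^2(u+tv)\atanh u-(v+tu)\atanh(tu)+t(1-t^2)uv.
\]
Expanding in $u$, the terms without $v$ give $\sum_{k\ge0}(t^2-t^{2k+2})u^{2k+2}/(2k+1)$, and those with $v$ give $v\sum_{k\ge1}(t^3-t^{2k+1})u^{2k+1}/(2k+1)$. Shifting the index of the second sum,
\begin{equation}\label{series}
\Delta_t(u,v)=t^2\sum_{k\ge1}(1-t^{2k})\,u^{2k+2}\Bigl(\frac1{2k+1}+\frac{tuv}{2k+3}\Bigr).
\end{equation}
Hence $\Delta_t(u,v)\ge0$, with equality only for $u=0$.

At a fixed point, write $\Delta_{ij}=\Delta_{t_{ij}}(u_{ij},u_{ji})$. Then
\[
\frac{\Delta_{ij}}{Z_{ij}}=t_{ij}^2\,\mu_i\atanh u_{ij}-\mu_j\atanh(t_{ij}u_{ij})+t_{ij}(1-t_{ij}^2)\eps_{ij}.
\]
Multiply by arbitrary weights $y_{ij}$, sum, and substitute (\ref{isingbp}) in the first term. This gives
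\begin{equation}\label{master}
\sum_{(i,j)}y_{ij}t_{ij}(1-t_{ij}^2)\eps_{ij}
=\sum_{(i,j)}y_{ij}\frac{\Delta_{ij}}{Z_{ij}}+\sum_{(i,j)}(y-By)_{ij}\,\mu_j\atanh(t_{ij}u_{ij}).
\end{equation}

If $\rho<1$, take $y=\sum_{n\ge0}B^n\mathbf 1>0$. Then $y-By=\mathbf 1$, and the last sum is $\sum_j\mu_j\atanh\mu_j\ge0$. The sum before it is positive unless all messages vanish.

If $\rho=1$, first remove leaves repeatedly, giving their edges weight zero. A leaf sends the message $0$, so a nontrivial fixed point restricts to a nontrivial fixed point. The value of $\rho$ is unchanged, since no closed non-backtracking walk visits a leaf. What remains is neither a point nor a cycle, for which $\rho<1$. Its non-backtracking matrix is therefore irreducible (see e.g.~\cite[Section 4.3]{Wat}), and there is a vector $y>0$ with $By=y$. The last sum in (\ref{master}) vanishes and we conclude as before.
\end{proof}

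If the degrees are at most $K$, $|t_{ij}|\equiv t$ and $(K-1)t^2\le1$, one may take $y=\mathbf 1$, because $(y-By)_{ij}$ is then nonnegative and depends only on $j$. Every fixed point other than $\hat p$ thus has strictly lower energy $-\sum J_{ij}\E_b[s_is_j]$ than $\hat p$, however frustrated the graph. This is not a uniqueness statement: the $K$-regular ferromagnet has other fixed points as soon as $(K-1)t>1$.

\subsection{Above the threshold}

\begin{theo}\label{iff}
Consider a zero-field Ising model on a $K$-regular graph, $K\ge3$, with $|t_{ij}|\equiv t\in(0,1)$ and arbitrary signs. Then $\hat p$ is decomposable on some finite cover if and only if $(K-1)t^2>1$.
\end{theo}

The proof needs fixed points of small amplitude at the given value of $t$. The following lemma, proved in the Appendix, supplies them.

\begin{lem}\label{wave}
Let $q=2$, $0<t<1$ and $(K-1)t^2>1$. There are templates of connectivity $K$ for which $\max_\ell|\mu_\ell|$ is positive and arbitrarily small.
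\end{lem}

\begin{proof}[Proof of Theorem~\ref{iff}]
Every cover has $\rho=(K-1)t^2$, so necessity follows from Theorem~\ref{below}.

For sufficiency we first remove the signs. For each edge $ij$ and $\sigma=\pm1$, join $(i,\sigma)$ to $(j,\sigma\operatorname{sign}t_{ij})$, and multiply the spin at $(i,\sigma)$ by $\sigma$. A connected component of this graph is a cover with all parameters equal to $+t$.

Since $(K-1)t>1$, the equation $\atanh u=(K-1)\atanh(tu)$ has a root $u>0$. It defines a template with one label and excess $Ku^2/(1+tu^2)>0$. For a template of Lemma~\ref{wave}, (\ref{series}) and (\ref{master}) with $y=\mathbf 1$ give
\[
t(1-t^2)\,\mathcal E=O\Bigl(\sum_\ell\mu_\ell^4\Bigr)-\bigl((K-1)t^2-1\bigr)\sum_\ell\mu_\ell\atanh\mu_\ell,
\]
with a constant depending only on $K$ and $t$. This is negative when the amplitude is small. Lemma~\ref{lift} now applies.
\end{proof}

\section{Mean-field limit for $q$ states}\label{sec:potts}

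We return to general $q$, with $t_{ij}\equiv t$ of order $K^{-1/2}$. Define
\[
\theta(\eta)=\frac1q\log\frac{1+(q-1)\eta}{1-\eta},\qquad
\kappa_q=\inf_{0<\eta<1}\frac{\theta(\eta)}\eta>0.
\]
We have $\kappa_2=1$. Since $\theta(\eta)=\eta-\frac{q-2}2\eta^2+O(\eta^3)$, we have $\kappa_q<1$ for $q\ge3$. Numerically $\kappa_3\approx0.915$ and $\kappa_4\approx0.805$.

\begin{theo}\label{mf}
Fix $q\ge2$ and $\kappa>0$, and consider (\ref{potts}) with $t_{ij}\equiv t$ of either sign and $Kt^2=\kappa$. For all sufficiently large $K$:
\begin{itemize}
\item[(i)] if $\kappa<\kappa_q$, then $\hat p$ is not decomposable on any graph of maximum degree at most $K$;
\item[(ii)] if $\kappa>\kappa_q$, then every $K$-regular graph has a finite cover on which $\hat p$ is decomposable.
\end{itemize}
\end{theo}

\subsection{An entropy formula for the excess}

Let $S(\mu)=\av{\mu\log(1+\mu)}$, the symmetrized Kullback--Leibler divergence between a belief and the uniform law. For a value $s$, put $e_s(x)=q\mathbf 1_{x=s}-1$. Then $\log(1+\eta e_s)$ equals $\theta(\eta)e_s$ up to a constant, so
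\begin{equation}\label{ray}
S(\eta e_s)=(q-1)\eta\,\theta(\eta),\qquad\av{(\eta e_s)^2}=(q-1)\eta^2.
\end{equation}

\begin{lem}\label{ent}
Every centred $\mu>-1$ satisfies $S(\mu)\ge\kappa_q\av{\mu^2}$.
\end{lem}

\begin{proof}
Minimize $S$ under $\av\mu=0$ at a fixed value $\av{\mu^2}>0$. The function $\varphi(r)=r\log(1+r)$ tends to $+\infty$ at $-1$, so a minimizer exists. It satisfies $\varphi'(\mu(x))=\beta_0+\beta_1\mu(x)$ for some Lagrange multipliers. As $\varphi'$ is strictly concave, $\mu$ takes exactly two values, and $\varphi''<\beta_1$ at the larger one. If the larger value were taken at two points $x,x'$, the tangent direction $\mathbf 1_x-\mathbf 1_{x'}$ would violate the second-order condition. So $\mu=\eta e_s$ with $0<\eta<1$, and (\ref{ray}) applies.
\end{proof}

\begin{lem}\label{formula}
Let $Kt^2=\kappa$ with $K$ large. For any fixed point on a graph with degrees $d_i\le K$, and likewise for any template of connectivity $K$,
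\[
t\sum_{(i,j)}\eps_{ij}=\sum_i\bigl[S(\mu_i)-d_it^2\av{\mu_i^2}\bigr]+O(|t|)\sum_iS(\mu_i).
\]
The constant depends only on $q$ and $\kappa$.
\end{lem}

\begin{proof}
On an edge put $M^2=\av{\mu_i^2}+\av{\mu_j^2}$. The functions $u,v,\mu_i,\mu_j$ are bounded by $q$. Thus (\ref{edge}) gives $\mu_i-u=O(|t|\,\|v\|)$ and $\mu_j-v=O(|t|\,\|u\|)$. For small $t$ it follows that $u,v=O(M)$ and that both differences are $O(|t|M)$. Moreover,
\[
\av{\mu_iv}=\av{(1+\mu_i)v}=\eps_{ij}+t\,\frac{\av{v^2}+\av{uv^2}}Z.
\]
Expanding the logarithm, and writing $\Cov$ for the covariance under $\av\cdot$,
\begin{align*}
\av{\mu_i\log(1+tv)}&=t\eps_{ij}+t^2\av{\mu_j^2}+\tfrac12t^2\av{u\mu_j^2}+O(|t|^3M^2)\\
&=t\eps_{ij}+t^2\av{\mu_j^2}+\tfrac12t\Cov\bigl(\log(1+tu),\mu_j^2\bigr)+O(|t|^3M^2).
\end{align*}
Sum over $(i,j)$ and use (\ref{vertex}). The left side gives $\sum_iS(\mu_i)$, and the covariances give $\frac t2\sum_j\Cov(\log(1+\mu_j),\mu_j^2)$. Now
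\[
S(\mu)=\frac1{2q^2}\sum_{x,y}\bigl(\mu(x)-\mu(y)\bigr)\log\frac{1+\mu(x)}{1+\mu(y)}
\]
is a sum of nonnegative terms. Multiplying each by $\mu(x)+\mu(y)$ yields $\Cov(\log(1+\mu),\mu^2)$, which is therefore at most $2qS(\mu)$ in absolute value. The remaining errors total $O(K|t|^3)\sum_i\av{\mu_i^2}$, and Lemma~\ref{ent} bounds them as required.
\end{proof}

\subsection{Location of the transition}

\begin{proof}[Proof of Theorem~\ref{mf}]
(i) By the two lemmas, every fixed point other than $\hat p$ has
\[
t\sum_{(i,j)}\eps_{ij}\ge\bigl(1-\kappa/\kappa_q-O(|t|)\bigr)\sum_iS(\mu_i)>0,
\]
so the excesses cannot average to zero.

(ii) We look for templates with labels $s\in\{1,\dots,q\}$, beliefs $\mu_s=\eta e_s$, and $A_{ss'}=k+r\mathbf 1_{s=s'}$. Here $qk+r=K$, and $r=O(\sqrt K)$ may be negative. From (\ref{edge}),
\[
\log\bigl(1+tV(\mu_s,\mu_{s'})\bigr)=t\mu_{s'}-t^2(1+\mu_{s'})\bigl(\mu_s-\av{\mu_s\mu_{s'}}\bigr)-\tfrac12t^2\mu_{s'}^2+O(|t|^3).
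\]
The average of this over $s'$ is a constant plus $-t^2(1-\eta^2)\mu_s+O(|t|^3)$. By symmetry, its sum against $A_{ss'}$ is exactly a constant plus a multiple of $e_s$. The template equations therefore reduce to one scalar equation,
\begin{equation}\label{scalar}
\Theta(\eta):=\frac{\theta(\eta)}\eta+\kappa(1-\eta^2)=rt+O(K^{-1/2}).
\end{equation}
The error is continuous in $\eta$ and uniform on compact subsets of $(0,1)$.

The function $\Theta$ is analytic and nonconstant. Any nondegenerate compact interval $I\subset(0,1)$ thus contains points with $\Theta(\eta')<\Theta(\eta'')$. Choose $r\equiv K\pmod q$ so that $rt$ tends to the midpoint of these two values. For large $K$, the intermediate value theorem gives an exact solution $\eta\in I$ of (\ref{scalar}). By Lemma~\ref{formula} and (\ref{ray}), its excess satisfies
\[
t\,\mathcal E=q(q-1)\eta^2\Bigl(\frac{\theta(\eta)}\eta-\kappa\Bigr)+O(K^{-1/2}).
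\]
Since $\kappa>\kappa_q$, there is an interval on which $\theta(\eta)/\eta<\kappa$. Near $\eta=1$ there is one on which $\theta(\eta)/\eta>\kappa$. The two templates obtained have excesses of opposite signs, and Lemma~\ref{lift} applies.
\end{proof}

\section{Stable mixtures of stable components}\label{sec:stable}

For inference as in~\cite{FLA}, the fixed points should attract the iteration. We have made no such claim for the components above, and in Theorem~\ref{iff} a decomposable $\hat p$ is itself unstable. Indeed, by the Ihara--Bass formula~\cite{WF}, its Jacobian has pairs of eigenvalues with product $(K-1)t^2>1$. Biased variables remove this obstruction.

\begin{theo}\label{stable}
Fix an integer $k\ge7$. For all large integers $n$, with $N=n^k$, there is a binary pairwise model with positive factors on the complete graph with $N$ vertices in which a stable fixed point is the uniform mixture of $C=N^{2-3/k}$ distinct stable fixed points.
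\end{theo}

\subsection{Nearly frozen components}

Let the variables take values in $\{0,1\}$, and write $p_{j|i}(y|x)=p_{ij}(x,y)/p_i(x)$.

\begin{lem}\label{frozen}
Fix $\beta,D>0$ and let $n$ be large. Let $\xi^1,\dots,\xi^C$ be distinct configurations on a graph with $N\le n^D$ vertices, and let $p^0$ be their empirical marginals. Suppose that all entries of $p^0$ are at least $n^{-D}$, and that for all $i$ and $c$
\begin{equation}\label{margin}
\sum_{j\in\partial i}\log\frac{p^0_{j|i}(\xi^c_j\,|\,\xi^c_i)}{p^0_{j|i}(\xi^c_j\,|\,1-\xi^c_i)}\ge\beta n.
\end{equation}
Then some $\hat p$, entrywise within $e^{-\beta n/2}$ of $p^0$, is the uniform mixture of $C$ distinct stable fixed points of its canonical model.
\end{lem}

\begin{proof}
Let $\mathcal U$ be the compact convex set of locally consistent marginals within $e^{-\beta n/2}$ of $p^0$. For $p\in\mathcal U$, the update (\ref{bp}) in log-ratio coordinates is
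\begin{equation}\label{logbp}
w_{ji}\leftarrow\log\frac{p_{j|i}(0|1)+p_{j|i}(1|1)e^{H_{ji}}}{p_{j|i}(0|0)+p_{j|i}(1|0)e^{H_{ji}}},\qquad H_{ji}=\sum_{l\in\partial j\setminus i}w_{lj}.
\end{equation}
Put $w^c_{ji}=\log[p^0_{j|i}(\xi^c_j|1)/p^0_{j|i}(\xi^c_j|0)]$. On the box $\|w-w^c\|_\infty\le1/N$, condition (\ref{margin}) gives $(2\xi^c_j-1)H_{ji}\ge\beta n-D\log n-1$. The update therefore lands within $n^{O(1)}e^{-\beta n/2}$ of $w^c$, and its Jacobian has absolute row sums at most $n^{O(1)}e^{-\beta n}$. It is a contraction of the box, so it has a unique fixed point there, which is stable and continuous in $p$.

The beliefs $b^c(p)$ of this fixed point are within $n^{O(1)}e^{-\beta n}$ of the point mass at $\xi^c$. They are distinct for distinct $c$, and $p\mapsto C^{-1}\sum_cb^c(p)$ maps $\mathcal U$ continuously into itself. Brouwer's theorem gives $\hat p$.
\end{proof}

For example, take the complete four-partite graph with parts of size $n$, and the six configurations equal to $1$ on two parts and $0$ on the others. The sum in (\ref{margin}) is $n\log2$. The map in the proof commutes with graph automorphisms and with the global flip, so Brouwer's theorem can be applied to the invariant marginals. Hence, for a uniform antiferromagnet with $t$ exponentially close to $-1/3$, the paramagnetic fixed point is the average of six stable ones.

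\subsection{Sparse random patterns}

To make the mixture stable too, we use sparse patterns, as in associative memories with low activity~\cite{TF}.

\begin{proof}[Proof of Theorem~\ref{stable}]
We have $C=n^{2k-3}$. Put $p=n^{2-k}$, so that $p^2C=N/(pC)=n$. Independently for each $i$, let $\{c:\xi_i^c=1\}$ be a uniform subset of size $pC$. Let $r_{ij}$ be the correlation coefficient under $p^0_{ij}$, and set $r_{ii}=0$. Then
\[
p^0_{j|i}(1|1)=p+(1-p)r_{ij},\qquad p^0_{j|i}(1|0)=p-p\,r_{ij}.
\]
Each of the next three steps holds with probability tending to $1$.

\emph{Positivity.} The intersection of two subsets is hypergeometric with mean $n$, and so obeys the binomial Chernoff bounds~\cite{Hoe}. These give $\mathbb P(|r_{ij}|>p/2)\le2e^{-n/48}$. By a union bound all entries of $p^0$ are at least $p^2/2$. Two given configurations coincide with probability at most $(1-p)^N\le e^{-n^2}$, so all are distinct.

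\emph{Margin.} Fix $i,c$ and condition on the subset of $i$. The terms $X_j$ of (\ref{margin}) are then independent. Given also $r_{ij}$, exchangeability shows that $\xi^c_j$ has law $p^0_{j|i}(\cdot|\xi^c_i)$. Therefore
\[
\E\,e^{-X_j/2}=\E\sum_y\sqrt{p^0_{j|i}(y|0)\,p^0_{j|i}(y|1)}
\le1-\tfrac12\E\Bigl(\sqrt{p^0_{j|i}(1|1)}-\sqrt{p^0_{j|i}(1|0)}\Bigr)^2.
\]
When $|r_{ij}|\le p/2$ the last square is at least $r_{ij}^2/(6p)$. Since $\E r_{ij}^2=1/(C-1)$, we get $\E e^{-X_j/2}\le1-1/(13pC)$ for large $n$. Markov's inequality gives $\mathbb P(\sum_jX_j\le n/14)\le e^{-n/28}$. So (\ref{margin}) holds for all $i,c$ with $\beta=1/14$.

\emph{Norm.} For $i\ne j$, $r_{ij}$ is the scalar product of the centred and normalized indicator vectors of $i$ and $j$. These unit vectors are independent. Their second moment matrix is $\Pi/(C-1)$, where $\Pi$ is the projection orthogonal to the constants. Sorting closed walks by their number of distinct vertices,
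\[
\E\tr r^4\le\frac{N^4}{(C-1)^3}+\frac{2N^3}{(C-1)^2}+N^2\Bigl(\frac{p^2}{C-1}+2e^{-n/48}\Bigr)=O(1/n).
\]
Thus the operator norm satisfies $\|r\|\le1/5$.

Fix such a realization and take $\hat p$ from Lemma~\ref{frozen}. Its matrix $\hat r$ of correlations has norm at most $1/4$. It remains to show that $\hat p$ is stable. Rescale $w_{ji}$ by the standard deviation of $x_i$. The linearization of (\ref{logbp}) at $0$ becomes $w_{ji}\leftarrow\hat r_{ij}(\phi_j-w_{ij})$, where $\phi_i=\sum_jw_{ji}$. An eigenvector with eigenvalue $1/z$, $|z|\le1$, satisfies
\[
w_{ji}=\frac{z\hat r_{ij}\phi_j-z^2\hat r_{ij}^2\phi_i}{1-z^2\hat r_{ij}^2}.
\]
Hence $\phi\ne0$. Summing over $j$ gives $\phi=(z\hat r+R)\phi$, where $R$ is symmetric with absolute row sums at most
\[
\max_i\sum_j\frac{\hat r_{ij}^2}{1-|\hat r_{ij}|}\le\frac43\|\hat r\|^2\le\frac1{12}.
\]
Then $\|z\hat r+R\|\le1/3$, a contradiction.
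\end{proof}

\section{Comparison with tree decompositions and open problems}\label{sec:comp}

A fixed point on a finite graph lifts to a Gibbs measure on the universal covering tree, so it is tempting to identify (\ref{mix}) with the decomposition of the free measure into pure states. In the cavity method, the latter corresponds to one-step replica symmetry breaking with Parisi parameter $1$~\cite{MM}. The two problems differ in both directions. Ours allows only finitely many periodic components, but it constrains only the marginals on edges. Theorem~\ref{iff} shows that the thresholds nevertheless coincide for the Ising model on regular graphs. For $q=3$ and large $K$, Sly~\cite{Sly} proved that the free measure is extremal whenever $(K-1)t^2<1$. By Theorem~\ref{mf}, for $\kappa_3<\kappa<1$ there are then exact finite decompositions of a fixed point whose tree measure is a pure state.

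The idea of pairing the recursion for logarithms of messages with the beliefs, used in (\ref{master}) and in Lemma~\ref{formula}, comes from the non-reconstruction proofs of Pemantle and Peres~\cite{PP} and of Formentin and K\"ulske~\cite{FK}. The ratio $S(\mu)/\av{\mu^2}$ is what the criterion of~\cite{FK} reduces to at weak coupling. Those proofs rely on the conditional independence of subtrees, which an arbitrary mixture of fixed points lacks. Our inequalities hold for each fixed point separately. Theorem~\ref{mf} shows that this ratio, which is not sharp for reconstruction, gives the exact large-connectivity threshold of our problem.

Several questions remain open. We have proved the converse of Theorem~\ref{below} only for regular graphs with couplings of equal magnitude. The covers in Lemma~\ref{lift} may be very large, and we do not know whether the components can be made stable all the way down to the threshold. The least possible number of components lies between three and six. Finally, the components of Theorem~\ref{stable} are exponentially close to deterministic configurations. We have no counterpart for the moderately polarized components used in the experiments of~\cite{FLA}.

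\appendix
\section{Appendix: Fixed points of small amplitude}

We prove Lemma~\ref{wave}. Arranging the labels along a cycle turns the template equations into a map of the plane with an elliptic fixed point. We then follow Birkhoff's method for finding periodic orbits near such a point~\cite{SM}. It requires a nonzero twist, which the condition $(K-1)t^2>1$ will provide.

\paragraph{The recurrence.}
Put $\lambda=1/t+(K-1)t$. Then $2<\lambda<K$, since $\lambda\ge2\sqrt{K-1}$ and $t(K-\lambda)=(1-t)((K-1)t-1)$. We choose integers $k_0\ge1$, $k_\pm\ge0$ and an angle $\omega\in(0,\pi/2)$ with
\begin{equation}\label{choice}
2k_0+k_++k_-=K,\qquad 2k_0\cos\omega+k_+-k_-=\lambda.
\end{equation}
Let $h=(K-\lambda)/2$. If $h$ is not an integer, take $k_0=1$, $k_-=\lfloor h\rfloor$ and $1-\cos\omega=h-k_-$. Otherwise take $k_0=2$, $k_-=h-1$ and $\omega=\pi/3$. Define $k_+$ by the first equation. In both cases the second equation holds and gives $k_+-k_-\ge\lambda-2>0$.

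Let $U(x,y)=\atanh(tV(x,y))$ and
\[
G(x,y,y')=\atanh x-k_0U(x,y)-k_0U(x,y')-k_+U(x,x)-k_-U(x,-x).
\]
This function is analytic, odd, and symmetric in $y,y'$. Suppose that $(x_n)$ has period $2L$ and satisfies $G(x_n,x_{n-1},x_{n+1})=0$. It defines a template on $\Z_{2L}\times\{\pm1\}$ with $\mu_{(n,\sigma)}=\sigma x_n$. The label $(n,\sigma)$ is joined $k_0$ times to each of $(n\pm1,\sigma)$, $k_+$ times to itself, and $k_-$ times to $(n,-\sigma)$. It is therefore enough to find small nonzero periodic solutions.

Put $\tilde u=(x-ty)/(1-t^2)$ and $\tilde v=(y-tx)/(1-t^2)$. By (\ref{edge}), the two messages on an edge with beliefs $x,y$ are $Z\tilde u$ and $Z\tilde v$. Writing $O_m$ for terms of order at least $m$, we have $Z=1+t\tilde u\tilde v+O_4$ and
\begin{equation}\label{Uexp}
U(x,y)=t\tilde v+t^2\tilde u\tilde v^2+\tfrac13t^3\tilde v^3+O_5.
\end{equation}
By (\ref{choice}), the linear part of $G$ is $(2x\cos\omega-y-y')/g$, where $g=(1-t^2)/(k_0t)$. Let $G_3$ be its cubic part. Near the origin, the implicit function theorem solves the recurrence as
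\begin{equation}\label{rec}
x_{n+1}=2x_n\cos\omega-x_{n-1}+g\,G_3(x_n,x_{n-1},2x_n\cos\omega-x_{n-1})+O_5.
\end{equation}

\paragraph{The twist.}
By symmetry in $y,y'$, there are real numbers $c_1,c_3$ with
\[
G_3\bigl(\cos\phi,\cos(\phi-\omega),\cos(\phi+\omega)\bigr)=c_1\cos\phi+c_3\cos3\phi.
\]
We claim that $c_1<0$. Here $x=\cos\phi$ has $K$ neighbours $y_j=\cos(\phi+\omega_j)$, with $\omega_j\in\{\pm\omega,0,\pi\}$ and $\sum_j\cos\omega_j=\lambda$. We have $x=\tilde u_j+t\tilde v_j$ for each $j$. Since the linear part of $G$ vanishes at this point, we also have $x=\sum_jt\tilde v_j$. With (\ref{Uexp}) this gives
\[
x\,G_3=\frac t3\sum_jx\tilde v_j\bigl(x^2-3t\tilde u_j\tilde v_j-t^2\tilde v_j^2\bigr)
=\frac t3\sum_j\tilde u_j\tilde v_j\bigl(\tilde u_j^2-t^2\tilde v_j^2\bigr).
\]
Denote averages over $\phi$ by a bar. The sinusoids $\tilde u_j$ and $\tilde v_j$ have equal amplitudes, so
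$\overline{\tilde u_j^3\tilde v_j}=\overline{\tilde u_j\tilde v_j^3}=\frac32\,\overline{\tilde u_j^2}\;\overline{\tilde u_j\tilde v_j}$. Hence
\[
c_1=2\,\overline{xG_3}=\frac t{4(1-t^2)^3}\sum_j\chi(\cos\omega_j),\qquad
\chi(c)=(1+t^2-2tc)\bigl((1+t^2)c-2t\bigr).
\]
The function $\chi$ is concave, so the sum is at most $K\chi(\lambda/K)$. The first factor of $\chi(\lambda/K)$ is positive. The second equals
\[
\frac{(1-t^2)\bigl(1-(K-1)t^2\bigr)}{Kt}<0,
\]
which proves the claim.

\paragraph{Normal form.}
Define $z_n\in\mathbb C$ by $x_n=\operatorname{Re}z_n$ and $x_{n-1}=\operatorname{Re}(e^{-i\omega}z_n)$. Then (\ref{rec}) reads
\[
z_{n+1}=e^{i\omega}\Bigl(z_n-\frac{ig}{\sin\omega}\operatorname{Re}\bigl(c_1|z_n|^2z_n+c_3z_n^3\bigr)\Bigr)+O_5.
\]
A cubic monomial $z^k\bar z^l$ is removed by adding a multiple of it to the coordinate, provided $e^{i(k-l-1)\omega}\ne1$. Since $0<\omega<\pi/2$, this applies to $z^3$, $z\bar z^2$ and $\bar z^3$. In the resulting coordinate $\zeta=z+O_3$,
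\[
\zeta_{n+1}=e^{i\omega}\zeta_n\bigl(1+i\tau|\zeta_n|^2+O(|\zeta_n|^4)\bigr),\qquad\tau=-\frac{gc_1}{2\sin\omega}>0.
\]

\paragraph{Closing the orbit.}
Let $\delta$ be small and $L=\lceil\pi/(\tau\delta^2)\rceil$. Start from $z_0=i\varrho$ with $\varrho\in[\delta,2\delta]$, so that $x_0=0$ and $x_1\ne0$. As long as $|\zeta_n|\le3\delta$, one step multiplies $|\zeta_n|$ by $1+O(\delta^4)$. The orbit is therefore defined up to time $L$, with $|\zeta_n|=\varrho(1+O(\delta^2))$. Each step adds $\omega+\tau\varrho^2+O(\delta^4)$ to the argument, so
\[
x_L=-\varrho\bigl[\sin(L\omega+L\tau\varrho^2)+O(\delta^2)\bigr].
\]
As $\varrho$ runs through $[\delta,2\delta]$, the phase increases by at least $3\pi$. By continuity, $x_L=0$ for some $\varrho$.

Extend $x_0,\dots,x_L$ to an odd sequence of period $2L$. The symmetries of $G$ give $G(0,y,-y)=0$ and preserve the recurrence under odd reflection, so the extended sequence solves it for every $n$. It is nonzero and has amplitude $O(\delta)$. This proves Lemma~\ref{wave}. \qed

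\end{document}
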